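\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\vX}{{\mathbf X}}
\newcommand{\vY}{{\mathbf Y}}
\newcommand{\vW}{{\mathbf W}}
\newcommand{\vG}{{\mathbf G}}
\newcommand{\vV}{{\mathbf V}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Average entropy of Gaussian mixtures with Gaussian means:\\ all orders, divergence and optimal truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
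We study the average differential entropy of a mixture of $q\geq2$ equally weighted Gaussians in $\mathbb R^n$ with common covariance $\sigma^2\mathbf 1$ and independent $\mathcal N(0,s^2\mathbf 1)$ means. Joudeh and \v{S}kori\'c expanded this quantity to second order in $\mu=s^2/\sigma^2$ and left the convergence of the series open. We give a finite formula for every coefficient $a_k$, and an explicit bound on the truncation error that holds for all $n$, $q$, $\mu$ and all orders. For each fixed $n$ and $q$ we then find the asymptotics of $a_k$ as $k\to\infty$, including amplitude and phase. In particular,
\[
\limsup_{k\to\infty}\Big(\frac{|a_k|}{(2k)!}\Big)^{1/k}=\frac1{R_q^2},\qquad R_q^2=\Big(1-\frac1q\Big)\big(\pi^2+\ln^2(q-1)\big),
\]
so the series diverges for every $\mu>0$. Nevertheless, for fixed $n,q$ and $\mu\to0$, stopping at order $\lfloor R_q/(2\sqrt\mu)\rfloor$ leaves an error of at most $\exp\{-(R_q+o(1))/\sqrt\mu\}$. No three consecutive partial sums can all achieve a better exponent.
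\end{abstract}

\section{Introduction}
\subsection{Gaussian Mixtures}
Pick one of the points $\vW_1,\dots,\vW_q\in\mathbb R^n$ uniformly at random and add Gaussian noise of covariance $\sigma^2\mathbf 1$. Given $\hat\vW=(\vW_1,\dots,\vW_q)$, the outcome $\vX$ has the mixture density
\begin{equation}
f(\mathbf x)=\frac1q\sum_{j=1}^q(2\pi\sigma^2)^{-n/2}\exp\Big\{-\frac{|\mathbf x-\vW_j|^2}{2\sigma^2}\Big\}.
\end{equation}
Throughout the paper the $\vW_j$ are independent $\mathcal N(0,s^2\mathbf 1)$ vectors. The average of $-\int f\ln f$ over these vectors is
\begin{equation}
h(\vX|\hat\vW)=nh_\sigma+I(\mu),\qquad h_\sigma=\tfrac12\ln(2\pi e\sigma^2),\qquad \mu=s^2/\sigma^2 .
\end{equation}
The term $I(\mu)$ is the average mutual information of a random Gaussian codebook with $q$ words of length $n$, at signal-to-noise ratio (SNR) $\mu$. It also enters the analysis of spread-spectrum watermark detection \cite{JS}.

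\subsection{Related Work}
The main result of Joudeh and \v{S}kori\'c \cite[Theorem 3.1]{JS} is
\begin{equation}\label{JSeq}
I(\mu)=\frac{n(q-1)}{2q}\mu-\frac{n(q-1)(n+q)}{4q^2}\mu^2+\mathcal O(\mu^3).
\end{equation}
We quote the second coefficient as it is computed in their Appendix I. In the arXiv version, the theorem itself displays it with an extra factor $1/q$, which is a misprint. The dependence of the error in \eqref{JSeq} on $n$ and $q$ is not bounded there. The same paper outlines a determinant method for higher orders, and names convergence as a topic for future work.

For a mixture with fixed means there are bounds based on pairwise distances \cite{KT}, and polynomial approximations \cite{Huber,DP,JS2}. Dahlke and Pacheco \cite{DP} showed that the expansion of \cite{Huber}, which is not an expansion in $\mu$, can diverge.

Expansions in the SNR are also well studied for a fixed input distribution. See \cite{PV} for second order, \cite{GWSV} for fourth order in one dimension, and \cite{KB,Nguyen} for arbitrary order. The existence of further terms in \eqref{JSeq} is therefore to be expected. The series for a symmetric binary input is not convergent \cite{GWSV,Zhang}, and our case $q=2$ is a scale average of that one.

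The closest result on divergence is due to Zhang \cite{Zhang}. For every scalar, non-Gaussian input with sub-Gaussian tails, the low-SNR series diverges, and its coefficients are $\mathcal O(C^kk!)$. Their growth is governed by the complex zeros of the moment generating function. This does not decide the averaged problem for $q\geq3$, even when $n=1$. The coefficients oscillate with phases that depend on the means, so they could cancel in the average. We use the same link between zeros and large orders, which also appears in the physics of disordered systems \cite{YMA}.

The zeros that we need are related to a problem of Stolarsky. Balasubramanian \cite{Bala} proved that, for all sufficiently large $q$, the distance in $\mathbb C^q$ from the diagonal to the set $\{\sum_je^{x_j}=0\}$ is the number $R_q$ in the abstract. Only collinear points $x_1,\dots,x_q$ occur in our problem, and for these we prove the bound for every $q$.

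\subsection{Contributions}
We strengthen \eqref{JSeq} in three ways. No relation between $n$ and $q$ is assumed.
\begin{itemize}
\item Theorem \ref{allorders} gives every coefficient, with a fully explicit error bound. For $n\mu\leq1$ the error at order $N$ is at most $C_N\,(n\mu^{N+1}+(n\mu)^{N+1}/q)$, where $C_N$ depends only on $N$. Corollary \ref{four} lists the coefficients through fourth order.
\item Theorem \ref{large} gives the large-order asymptotics for every fixed $n\geq1$ and $q\geq2$. The coefficients grow like $(2k)!$, rather than $k!$, and the radius of convergence is always zero. This answers the question left open in \cite{JS}.
\item Theorem \ref{trunc} finds the exponential accuracy of optimal truncation, for fixed $n,q$ and $\mu\to0$.
\end{itemize}

\section{Deriving the Series Expansion}\label{sec2}
\subsection{Notation}
As in \cite{JS}, vectors in $\mathbb R^n$ are bold, and arrays indexed by the components carry a hat. We write $[\mu^k]F$ for a Taylor coefficient at $0$, and
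\[
(x)_k=x(x+1)\cdots(x+k-1),\qquad q^{\underline l}=q(q-1)\cdots(q-l+1).
\]
The set of partitions of $\{1,\dots,p\}$ into nonempty blocks is $\Pi_p$, and $|\cP|$ is the number of blocks of $\cP\in\Pi_p$. The vectors $\vY,\vG_1,\dots,\vG_q$ are independent standard Gaussians in $\mathbb R^n$, and $\vV_j=\vG_j-\frac1q\sum_l\vG_l$. In this section $q=1$ is allowed.

\subsection{Starting Point}
We compare the mixture with two reference Gaussians. The resulting likelihood ratios are
\begin{align}
L&=\frac1q\sum_{j=1}^q\ell_j,\qquad \ell_j=(1+\mu)^{n/2}\exp\Big\{\sqrt{\mu(1+\mu)}\,\vY\cdot\vG_j-\frac\mu2\big(|\vY|^2+|\vG_j|^2\big)\Big\},\\
\Lambda(\varepsilon)&=\frac1q\sum_{j=1}^q\exp\Big\{\varepsilon\,\vY\cdot\vV_j-\frac{\varepsilon^2}2|\vV_j|^2\Big\}.
\end{align}
Put $\cD(\mu)=\EE[L\ln L]$ and $\Phi(\varepsilon)=\Lambda(\varepsilon)\ln\Lambda(\varepsilon)$.

\begin{lemma}\label{rep}
For all $\mu>0$,
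\begin{equation}
I(\mu)=\frac n2\ln(1+\mu)-\cD(\mu)=\frac{n(q-1)}{2q}\mu-\EE\,\Phi(\sqrt\mu).
\end{equation}
\end{lemma}
\begin{proof}
By scaling we may take $\sigma=1$. If $\phi$ is the $\mathcal N(0,v\mathbf 1)$ density, then
\[
-\int f\ln f=\frac n2\ln(2\pi v)+\frac1{2v}\int|\mathbf x|^2f-\int\phi\cdot\frac f\phi\ln\frac f\phi .
\]
First take $\vW_j=\sqrt\mu\,\vG_j$ and $v=1+\mu$. Then $f/\phi$ equals $L$ at $\mathbf x=\sqrt v\,\vY$, and the second moment averages to $nv$. Next translate the mixture so that its means are $\sqrt\mu\,\vV_j$, which preserves the entropy, and take $v=1$. Then $f/\phi$ equals $\Lambda(\sqrt\mu)$ at $\mathbf x=\vY$, and the second moment averages to $n+n\mu(q-1)/q$.
\end{proof}

The argument has four stages.
\begin{itemize}
\item We enclose $\cD$ between combinations of moments of $L$, which are determinants.
\item We bound these moments for complex $\mu$. Cauchy's estimate then gives Theorem \ref{allorders}.
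\item We find the configurations of means whose exponential sum has the smallest complex zero.
\item We show that these configurations dominate the high Taylor coefficients of $\EE\,\Phi$, and we evaluate their contribution.
\end{itemize}

\subsection{Moments of the Likelihood Ratio}
The idea of integrating powers of a mixture to determinants comes from \cite[Section 4]{JS}. With our reference Gaussian, a single formula covers all of them. For $\cP\in\Pi_p$ let
\begin{equation}\label{Delta}
\Delta_\cP(\mu)=(1+\mu)^{-p}\Big(1-\mu\sum_{B\in\cP}\frac{|B|(|B|-1)}{1+|B|\mu}\Big)\prod_{B\in\cP}(1+|B|\mu).
\end{equation}

\begin{lemma}\label{det}
If $p\geq1$ is an integer and $p(p-1)\mu<1$, then $\EE L^p=q^{-p}\sum_{\cP\in\Pi_p}q^{\underline{|\cP|}}\,\Delta_\cP(\mu)^{-n/2}$.
\end{lemma}
\begin{proof}
Given $\vY$, the $\ell_j$ are independent, and completing the square gives
\[
\EE[\ell_j^b\,|\,\vY]=\frac{(1+\mu)^{nb/2}}{(1+b\mu)^{n/2}}\exp\Big\{\frac{b(b-1)\mu}{1+b\mu}\,\frac{|\vY|^2}2\Big\}.
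\]
Expand $L^p$ and group the terms according to which indices coincide. The pattern $\cP$ occurs $q^{\underline{|\cP|}}$ times. Finally use $\EE e^{c|\vY|^2/2}=(1-c)^{-n/2}$ for $c<1$.
\end{proof}

Define
\begin{equation}
M_j(\mu)=\EE(L-1)^j,\qquad S_J(\mu)=\sum_{j=2}^J\frac{(-1)^j}{j(j-1)}M_j(\mu).
\end{equation}

\begin{lemma}\label{hyper}
For all $\mu>0$ we have $M_2=((1+\mu)^n-1)/q$. Let $J\geq3$, $\mu_0=1/(2nJ^2)$ and $2\leq j\leq J+1$. Then $M_j$ extends holomorphically to a neighbourhood of the disc $|\mu|\leq\mu_0$. It vanishes at $0$ to order at least $\lceil j/2\rceil$, and on the disc
\begin{equation}
|M_j(\mu)|\leq\Big(\frac9{8q}\Big)^{j/2}.
\end{equation}
Moreover, $[\mu^k]M_j$ is a polynomial of degree at most $k$ in $1/q$.
\end{lemma}
\begin{proof}
See Appendix \ref{hyperapp}.
\end{proof}

\subsection{Two-Sided Bounds}
\begin{proposition}\label{sandwich}
If $J$ is odd and $M_{J+1}(\mu)<\infty$, then $0\leq\cD(\mu)-S_J(\mu)\leq M_{J+1}(\mu)/J$.
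\end{proposition}
\begin{proof}
For $x>0$, Taylor's formula reads
\[
x\ln x-(x-1)-\sum_{j=2}^J\frac{(-1)^j(x-1)^j}{j(j-1)}=\frac{(x-1)^{J+1}}J\int_0^1\Big(\frac{1-u}{1-u+ux}\Big)^J\rd u .
\]
The integral lies in $[0,1]$. Put $x=L$ and use $\EE L=1$.
\end{proof}

The case $J=1$ is the familiar $\chi^2$ bound for a smoothed empirical measure, see \cite{GGNP}:
\begin{equation}\label{chi}
0\leq\cD(\mu)\leq\frac{(1+\mu)^n-1}q .
\end{equation}

\section{Expansion to All Orders}
From now on $q\geq2$. For $k,N\geq1$ define
\begin{align}
a_k&=\frac{(-1)^{k-1}n}{2k}-\sum_{p=2}^{2k}\frac{(-1)^p}{p(p-1)}\binom{2k-1}{p-1}\sum_{\cP\in\Pi_p}\frac{q^{\underline{|\cP|}}}{q^p}\,[\mu^k]\Delta_\cP(\mu)^{-n/2},\label{ak}\\
E_N(\mu)&=h(\vX|\hat\vW)-nh_\sigma-\sum_{k=1}^Na_k\mu^k .
\end{align}

\begin{theorem}\label{allorders}
For all $n\geq1$, $q\geq2$, $N\geq1$ and $\mu>0$,
\begin{equation}\label{bound}
|E_N(\mu)|\leq\frac{n\mu^{N+1}}{2(N+1)}+\frac{(1+\mu)^n}q\Big(4(2N+1)^2\,n\mu\Big)^{N+1}.
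\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{allapp}.
\end{proof}

\begin{corollary}\label{four}
The coefficient $a_k$ is a polynomial of degree at most $k$ in each of $n$ and $1/q$. For fixed $n$ and $k$,
\begin{equation}\label{largeq}
a_k=\frac{(-1)^{k-1}n}{2k}-\frac1{2q}\binom nk+\mathcal O(q^{-2}).
\end{equation}
The coefficients $a_1$ and $a_2$ are those of \eqref{JSeq}, and
\begin{align}
a_3&=\frac{n(q-1)}{12q^3}\Big[2q^2-n(n-3)q+4n^2+6n+8\Big],\\
a_4&=-\frac{n(q-1)}{48q^4}\Big[6q^3+n(n^2-6n+11)q^2-6(3n^3+6n^2+16n+6)q\nonumber\\
&\hspace{5cm}+6(7n^3+36n^2+98n+84)\Big].
\end{align}
\end{corollary}
\begin{proof}
See Appendix \ref{fourapp}.
\end{proof}

By \eqref{largeq}, the factors $n$ and $n^{N+1}/q$ in \eqref{bound} both occur in the first omitted coefficient.

\section{Behaviour at Large Order}
In this section $n\geq1$ and $q\geq2$ are fixed, and constants may depend on them. Put
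\begin{equation}
m=q-1,\qquad \lambda=\ln m,\qquad z=\lambda+\ri\pi,\qquad \zeta=\sqrt{m/q}\;z=R_qe^{\ri\vartheta_q},\quad 0<\vartheta_q\leq\frac\pi2 .
\end{equation}

\subsection{The Nearest Zero of an Exponential Sum}
The singularities of $\Phi$ are the zeros of $\Lambda$. At large order the linear terms $\vY\cdot\vV_j$ are the decisive ones, and they sum to zero. We therefore consider the sphere
\[
\mathbb S=\Big\{\hat\omega\in\mathbb R^q:\ \sum_j\omega_j=0,\ \sum_j\omega_j^2=1\Big\}.
\]
It contains the points $\hat\omega^{(l)}$, $1\leq l\leq q$, given by $\omega^{(l)}_j=(q\delta_{jl}-1)/\sqrt{qm}$. Each describes one outlier and $q-1$ coinciding means.

\begin{theorem}\label{zeros}
If $\hat\omega\in\mathbb S$ is not one of the points $\pm\hat\omega^{(l)}$, then $\sum_je^{t\omega_j}$ has no zero in the closed disc $|t|\leq R_q$. For $\hat\omega=\hat\omega^{(l)}$ all zeros are simple, and the only ones in this disc are $\zeta$ and $\bar\zeta$.
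\end{theorem}
\begin{proof}
See Appendix \ref{zeroapp}.
\end{proof}

The general bound of \cite{Bala} does not extend to all $q$, so collinearity matters here. For $q=3$, take $b=7/4$ and define $a$ by $e^{-3a}=-2\cos b$. The point $\hat x=(a+\ri b,a-\ri b,-2a)$ satisfies $\sum_jx_j=\sum_je^{x_j}=0$. Its squared norm is $6.83\ldots$, whereas $R_3^2=6.90\ldots$.

\begin{lemma}\label{gevrey}
For $k\geq2$ we have $a_k=-\EE\,[\varepsilon^{2k}]\Phi$. For each $R'\in(0,R_q)$ there is a constant $C$ such that, for all $N\geq1$ and $0<\mu\leq1/16$,
\begin{equation}\label{gevreyeq}
|E_N(\mu)|\leq C\,\nu\,\Gamma\Big(\nu+\frac{nq}2\Big)\Big(\frac{\sqrt\mu}{R'(1-2\sqrt\mu)}\Big)^\nu,\qquad \nu=2N+2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{gevreyapp}.
\end{proof}

\subsection{Asymptotics of the Coefficients}
\begin{theorem}\label{large}
Let $A_2=\ri\pi$, and for $q\geq3$ let $A_q=2\sqrt{q-1}\;z\,(1+z/q)^{1-q/2}$, with the principal branch. For fixed $n\geq1$ and $q\geq2$, as $k\to\infty$,
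\begin{equation}\label{largeeq}
a_k=-\frac{(n/2)_k}{k!}\,\frac{(2k-2)!}{R_q^{2k}}\Big(\im\big[A_qe^{-2\ri k\vartheta_q}\big]+o(1)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{largeapp}.
\end{proof}

\begin{corollary}\label{div}
Let $R''>R_q$. For every sufficiently large $k$, at least one $l\in\{k,k+1\}$ satisfies $|a_l|\geq(2l)!/(R'')^{2l}$. Furthermore $\limsup_k(|a_k|/(2k)!)^{1/k}=R_q^{-2}$, and $\sum_ka_k\mu^k$ diverges for every $\mu\neq0$.
\end{corollary}
\begin{proof}
For $q=2$ the imaginary part in \eqref{largeeq} is $\pm\pi$. For $q\geq3$ we have $A_q\neq0$ and $0<2\vartheta_q<\pi$. The inequality $|\sin x|+|\sin(x-2\vartheta_q)|\geq\sin2\vartheta_q$ then keeps the imaginary part away from zero for one of any two consecutive indices. The ratios $(n/2)_k/k!$ and $(2k-2)!/(2k)!$ behave like powers of $k$, so all claims follow from \eqref{largeeq}.
\end{proof}

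\subsection{Optimal Truncation}
A single remainder may change sign and so vanish at a particular $\mu$. We therefore state optimality for three consecutive partial sums.

\begin{theorem}\label{trunc}
Fix $n\geq1$ and $q\geq2$, and let $N_*=\lfloor R_q/(2\sqrt\mu)\rfloor$. As $\mu\to0$,
\begin{equation}
|E_{N_*}(\mu)|\leq\exp\Big\{-\frac{R_q+o(1)}{\sqrt\mu}\Big\},\qquad
\inf_{N\geq1}\ \max_{0\leq j\leq2}|E_{N+j}(\mu)|=\exp\Big\{-\frac{R_q+o(1)}{\sqrt\mu}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
For $N\in\{N_*,N_*+1,N_*+2\}$ we have $\nu=R_q/\sqrt\mu+\mathcal O(1)$ in \eqref{gevreyeq}. Stirling's formula gives
\[
\ln|E_N(\mu)|\leq-\frac{R_q}{\sqrt\mu}\Big(1-\ln\frac{R_q}{R'}\Big)+\mathcal O\Big(\ln\frac1\mu\Big).
\]
Letting $R'\uparrow R_q$ proves both upper bounds.

For the lower bound fix $R''>R_q$ and put $x=R''/\sqrt\mu$. By Corollary \ref{div} there is an $N_0$ such that, for each $N\geq N_0$, some $l\in\{N+1,N+2\}$ satisfies
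\[
|E_{l-1}(\mu)-E_l(\mu)|=|a_l|\mu^l\geq(2l)!\,x^{-2l}\geq e^{-x}.
\]
The maximum is then at least $e^{-x}/2$. For each of the finitely many $N<N_0$, Theorem \ref{allorders} gives $E_N(\mu)\sim a_l\mu^l$, where $l$ is the first index above $N$ with $a_l\neq0$. This exceeds $e^{-x}$ in modulus for small $\mu$. Now let $R''\downarrow R_q$.
\end{proof}

\section{Discussion}
No restriction such as $n\leq q$, or $n\mu$ small, makes the series for the average entropy converge. The reason is visible in the proof of Theorem \ref{large}. The $k$-th coefficient is dominated by rare configurations in which one mean lies at a distance of order $s\sqrt k$ from a cluster formed by the others. The dimension enters the leading asymptotics only through the factor $(n/2)_k/k!$.

The series is still a good numerical tool at small $\mu$. The error bound \eqref{bound} is explicit, and the exponent $R_q$ of the best accuracy grows like $\ln q$. We have not optimized the constant in \eqref{bound}. When $J(J+1)\mu<1$, one can also skip the expansion in $\mu$ and use the closed-form enclosure given by Lemma \ref{det} and Proposition \ref{sandwich}.

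Two questions are not settled here. We do not know how Theorems \ref{large} and \ref{trunc} change when $n$ or $q$ grows with the order. We also do not know whether a Borel-type summation of the series recovers $I(\mu)$ for general $q$.

\appendix
\section{Proof of Lemma \ref{hyper}}\label{hyperapp}
Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$, and let $\rho=\sqrt{\mu/(1+\mu)}$. Mehler's formula states that $\ell_l=\sum_\alpha\rho^{|\alpha|}H_\alpha(\vY)H_\alpha(\vG_l)$ in mean square. Hence
\[
L-1=\sum_{d\geq1}\rho^dF_d,\qquad F_d=\frac1q\sum_{l=1}^q\sum_{|\alpha|=d}H_\alpha(\vY)H_\alpha(\vG_l),\qquad \|F_d\|_2^2=\frac1q\binom{n+d-1}d .
\]
Each $F_d$ lies in the Wiener chaos of order $2d$. Orthogonality gives the formula for $M_2$.

We use Nelson's hypercontractive inequality \cite{Nelson}, see also \cite[Chapter 5]{Janson}. If $f_r$ lies in the chaos of order $r$ and $j\geq2$, then
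\[
\Big\|\sum_rf_r\Big\|_j^2\leq\sum_r(j-1)^r\|f_r\|_2^2 .
\]
This also holds for complex-valued functions, because the Ornstein--Uhlenbeck operators preserve positivity. For complex $\rho$ with $x=(j-1)^2|\rho|^2<1$, the series $\sum_d\rho^dF_d$ therefore converges absolutely in $\|\cdot\|_j$. Its squared norm is at most $((1-x)^{-n}-1)/q$. By H\"older's inequality,
\begin{equation}\label{Mseries}
M_j=\sum_{d_1,\dots,d_j\geq1}\rho^{d_1+\dots+d_j}\,\EE[F_{d_1}\cdots F_{d_j}]
\end{equation}
converges absolutely, and $|M_j|\leq[((1-x)^{-n}-1)/q]^{j/2}$.

The symmetry $\vY\to-\vY$ removes the odd powers from \eqref{Mseries}. So $M_j$ is holomorphic in $\rho^2$, hence in $\mu$, and vanishes to order at least $\lceil j/2\rceil$. For $|\mu|\leq\mu_0\leq1/18$ we have $|\rho|^2\leq18\mu_0/17$, so $nx\leq9/17$. Consequently $(1-x)^{-n}-1\leq(1-nx)^{-1}-1\leq9/8$, which is the claimed bound.

Only terms with $d_1+\dots+d_j\leq2k$ contribute to $[\mu^k]M_j$. Such a term is $q^{-j}$ times a sum over $l_1,\dots,l_j$ of expectations of a fixed polynomial. This polynomial has degree at most $2k$ in $\vG_{l_1},\dots,\vG_{l_j}$. In Wick's formula each pairing imposes at most $k$ equalities among the indices. Summing over the indices gives $q^{j-e}$ with $0\leq e\leq k$, which proves the last claim. \qed

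\section{Proof of Theorem \ref{allorders}}\label{allapp}
Let $J=2N+1$, $\mu_0=1/(2nJ^2)$, and $d_k=[\mu^k]S_J$. For $k\leq N$, the orders of vanishing in Lemma \ref{hyper} give $d_k=[\mu^k]S_{2k}$. Expand each $(L-1)^j$ in $S_{2k}$. The terms $\EE L^0=\EE L=1$ are constant. For $p\geq2$ the coefficient of $\EE L^p$ is
\[
(-1)^p\sum_{j=p}^{2k}\frac1{j(j-1)}\binom jp=\frac{(-1)^p}{p(p-1)}\sum_{j=p}^{2k}\binom{j-2}{p-2}=\frac{(-1)^p}{p(p-1)}\binom{2k-1}{p-1}.
\]
By Lemma \ref{det}, definition \eqref{ak} thus reads $a_k=(-1)^{k-1}n/(2k)-d_k$.

The Taylor remainder of $\frac n2\ln(1+\mu)$ is bounded by the first term of \eqref{bound}. Put $u=\mu/\mu_0$. By Lemma \ref{rep} it remains to show that
\begin{equation}\label{Dgoal}
\Big|\cD(\mu)-\sum_{k=1}^Nd_k\mu^k\Big|\leq\frac{(1+\mu)^n}q(2u)^{N+1}.
\end{equation}
Since $\sqrt{9/(8q)}\leq3/4$, Lemma \ref{hyper} gives $|S_J|\leq\frac9{8q}(\frac12+\frac34\cdot\frac12)<\frac1q$ on $|\mu|\leq\mu_0$. Cauchy's estimate yields $|d_k|\mu^k\leq u^k/q$ for all $k$.

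Suppose that $u\leq1/2$. The tail $\sum_{k>N}|d_k|\mu^k$ is at most $2u^{N+1}/q$. The function $M_{J+1}$ vanishes to order $N+1$, so Schwarz's lemma gives $M_{J+1}/J\leq\frac3{8q}u^{N+1}$. Now \eqref{Dgoal} follows from Proposition \ref{sandwich}, because $2+\frac38<2^{N+1}$.

Suppose that $u>1/2$. Then $\sum_{k=1}^Nu^k=\sum_{k=1}^N2^{-k}(2u)^k\leq(2u)^{N+1}$. By \eqref{chi}, the left side of \eqref{Dgoal} is at most $[(1+\mu)^n-1+(2u)^{N+1}]/q$. This implies \eqref{Dgoal}, since $2u>1$. \qed

\section{Proof of Corollary \ref{four}}\label{fourapp}
The degree in $n$ can be read off from \eqref{ak}, and the degree in $1/q$ follows from Lemma \ref{hyper}. The computation in Lemma \ref{det} gives
\[
B_2=\EE\ell_1^2=(1+\mu)^n,\qquad B_3=\EE\ell_1^3=\frac{(1+\mu)^{3n/2}}{(1-3\mu)^{n/2}},\qquad B_{22}=\EE\ell_1^2\ell_2^2=\frac{(1+\mu)^{2n}}{(1-4\mu^2)^{n/2}}.
\]
Given $\vY$, the variables $\ell_j-1$ are independent and centred. Therefore
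\[
M_2=\frac{B_2-1}q,\qquad M_3=\frac{B_3-3B_2+2}{q^2},\qquad M_4=\frac{3(B_{22}-2B_2+1)}{q^2}+\mathcal O(q^{-3}).
\]
For $j\geq5$ the Taylor coefficients of $M_j$ are $\mathcal O(q^{-5/2})$ by Lemma \ref{hyper}. This proves \eqref{largeq}. It also shows that the coefficient of $q^{-2}$ in $a_k$ is the coefficient of $\mu^k$ in
\[
\frac{B_3}6-\frac{B_{22}}4+\frac1{12}=\frac{n^2}4\mu^2+\frac{n(5n^2+3n+8)}{12}\mu^3+\frac{n(19n^3+30n^2+107n+36)}{48}\mu^4+\cdots .
\]
The coefficients of $q^0,q^{-1},q^{-2}$ are now known, and they determine $a_1$ and $a_2$.

The results of Section \ref{sec2} give $I(\mu)=\sum_{k\leq N}a_k\mu^k+\mathcal O(\mu^{N+1})$ for $q=1$ as well. In that case $I=0$, so every $a_k$ vanishes at $q=1$. This determines $a_3$.

For $a_4$ we also use the value at $q=2$. Given $\vV_1$, we then have $\Lambda(\sqrt\mu)=e^{-u/2}\cosh(\sqrt uZ)$, with $u=\mu|\vV_1|^2$ and $Z$ standard normal. Insert $\ln\cosh x=\frac{x^2}2-\frac{x^4}{12}+\frac{x^6}{45}-\frac{17x^8}{2520}+\mathcal O(x^{10})$, valid on all of $\mathbb R$. This gives
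\[
\EE_Z\Phi=-\frac u2+\EE_Z\ln\cosh(u+\sqrt uZ)=\frac{u^2}4-\frac{u^3}6+\frac{5u^4}{24}+\mathcal O(u^5+u^{10}).
\]
Since $2|\vV_1|^2\sim\chi^2_n$, we obtain $a_4=-\frac5{384}n(n+2)(n+4)(n+6)$ at $q=2$. A quartic in $1/q$ is determined by its three lowest coefficients and its values at $q=1,2$. The stated polynomials satisfy all these conditions. \qed

\section{Proof of Theorem \ref{zeros}}\label{zeroapp}
For $\hat\omega=\hat\omega^{(l)}$ the equation is $\exp\{t\sqrt{q/m}\}=-m$. Its solutions are simple and equal $\sqrt{m/q}\,(\lambda+(2j+1)\pi\ri)$, $j\in\mathbb Z$. This proves the second claim, and the whole theorem for $q=2$.

Let $q\geq3$, and suppose that $\sum_je^{t\omega_j}=0$ with $\hat\omega\in\mathbb S$ and $|t|\leq R_q$. Then $t$ is not real. We may change the signs of both $t$ and $\hat\omega$, conjugate $t$, and permute the indices. So we may assume that
\[
t\omega_j=(\tau+\ri)\theta_j,\qquad \tau\geq0,\qquad \theta_j\in\mathbb R,\qquad \theta_1=\max_j\theta_j>0 .
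\]
We must show that $\theta_2=\dots=\theta_q$. Put $v=\frac1q\sum_j\theta_j^2$.

\paragraph{Step 1: the imaginary part.} We claim that
\begin{equation}\label{step1}
a+v/a\geq\pi\qquad\text{for every }a\geq\theta_1 .
\end{equation}
Suppose that $\beta=a+v/a<\pi$, and set $y_j=(\theta_j+v/a)/\beta\leq1$. Since $\sum_j\theta_j=0$,
\[
\sum_jy_j(1-y_j)=\beta^{-2}\sum_j(\theta_j+v/a)(a-\theta_j)=0 .
\]
For every nonzero $y\leq1$ we have
\begin{equation}\label{sine}
e^{\tau\beta y}\sin\beta y>\beta y(1-y).
\end{equation}
Indeed, for $y<0$ the left side is at least $\beta y$. For $0<y\leq1$ use $\frac{\sin\beta y}{\beta y}>\frac{\sin\pi y}{\pi y}\geq1-y$. The last inequality follows for $y\leq\frac12$ from $\sin x\geq x-x^3/6$, and for $y\geq\frac12$ by symmetry.

The $y_j$ are not all zero, so summing \eqref{sine} gives $\im\sum_je^{(\tau+\ri)\beta y_j}>0$. But this sum is $e^{(\tau+\ri)v/a}\sum_je^{t\omega_j}=0$. This contradiction proves \eqref{step1}.

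\paragraph{Step 2: separating the largest point.} We have
\[
v\leq\frac{R_q^2}q=\frac{\pi^2+\lambda^2}{2+2\cosh\lambda}.
\]
The right side decreases in $\lambda>0$, because $2\lambda\coth(\lambda/2)\leq4+\lambda^2/3<\pi^2+\lambda^2$. Hence $v\leq R_3^2/3<2.31<15\pi^2/64$. So $a=5\pi/8$ has $a+v/a<\pi$, and \eqref{step1} forces $\theta_1>5\pi/8$.

From here on, sums run over $2\leq j\leq q$. Define
\[
D=\frac qm\theta_1,\qquad \xi_j=\theta_j+\frac{\theta_1}m,\qquad \Xi=\sum\xi_j^2,\qquad x=\tau D,\qquad \eta_j=\tau\xi_j .
\]
Then $\sum\xi_j=0$, $\eta_j\leq x$, and $qv=\frac mqD^2+\Xi$. Our goal is $\Xi=0$. The hypothesis $|t|\leq R_q$ reads
\begin{equation}\label{hyp}
(1+\tau^2)\Big(D^2+\frac qm\Xi\Big)\leq\pi^2+\lambda^2 .
\end{equation}
Taking $a=\theta_1$ in \eqref{step1} gives $\pi-D\leq\Xi/(mD)$. Multiply by $\pi+D$ and use $mD=q\theta_1>5\pi q/8$. This yields
\[
D^2+\frac qm\Xi\geq\pi^2+\Big(1-\frac\pi{mD}\Big)\Xi\geq\pi^2+\gamma\,\Xi,\qquad \gamma=1-\frac8{5q}.
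\]
Together with \eqref{hyp} we obtain $\lambda^2-x^2\geq\sum(\gamma\xi_j^2+\eta_j^2)$. In particular $0\leq x\leq\lambda$.

Let $K(\eta)=e$ for $\eta\leq1$ and $K(\eta)=e^\eta/\eta$ for $\eta\geq1$. This function is nondecreasing, and $e^y\geq yK(x)$ for $y\geq x$. Integrating over $x\leq y\leq\lambda$ gives
\begin{equation}\label{lower}
2(m-e^x)\geq K(x)(\lambda^2-x^2)\geq\sum K(\eta_j)(\gamma\xi_j^2+\eta_j^2).
\end{equation}

\paragraph{Step 3: the modulus.} The vanishing of the exponential sum means that
\begin{equation}\label{zeroeq}
e^{x+\ri D}=-\sum e^{\eta_j+\ri\xi_j}.
\end{equation}
If $q=3$, then $\xi_3=-\xi_2$, so $e^x=|2\cosh(\eta_2+\ri\xi_2)|\geq2\cos\xi_2\geq2-\Xi/2$. Now \eqref{lower} gives $\Xi\geq\frac{7e}{15}\Xi$, and therefore $\Xi=0$.

Let $q\geq4$, so that $\gamma\geq3/5$. By \eqref{zeroeq} we have $e^x\geq\sum e^{\eta_j}\cos\xi_j$. By convexity, $m\leq\sum e^{\eta_j}$. Hence
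\begin{equation}\label{upper}
2(m-e^x)\leq\sum2e^{\eta_j}(1-\cos\xi_j).
\end{equation}
Terms with $\xi_j=0$ vanish in both \eqref{lower} and \eqref{upper}. To conclude that $\Xi=0$, it thus suffices to prove
\begin{equation}\label{point}
2e^\eta(1-\cos\xi)<K(\eta)\big(\tfrac35\xi^2+\eta^2\big)\qquad(\eta\in\mathbb R,\ \xi\neq0).
\end{equation}
We use $1-\cos\xi\leq\xi^2/2$ and $1-\cos\xi\leq\frac34|\xi|$. The latter holds because the maximum of $(1-\cos\xi)/|\xi|$ is $0.7246\ldots$.
\begin{itemize}
\item For $\eta\leq0$, the left side of \eqref{point} is at most $\xi^2<\frac35e\,\xi^2$.
\item For $0<\eta\leq1$, we have $e^\eta\leq1+(e-1)\eta$. The left side is at most $\xi^2+\frac32(e-1)\eta|\xi|<\xi^2+2.6\,\eta|\xi|$. The right side is at least $\xi^2+2\sqrt{e(\frac35e-1)}\,\eta|\xi|>\xi^2+2.6\,\eta|\xi|$.
\item For $\eta\geq1$, the left side is at most $\frac32e^\eta|\xi|$. The right side is at least $2\sqrt{3/5}\,e^\eta|\xi|$, which is larger.
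\end{itemize}
This proves \eqref{point}, and with it the theorem. \qed

\section{Proof of Lemma \ref{gevrey}}\label{gevreyapp}
For $\hat\omega,\hat b\in\mathbb R^q$ let
\begin{equation}
\Psi(t)=\Psi(t;\hat\omega,\hat b)=\frac1q\sum_{j=1}^qe^{t\omega_j-t^2b_j}.
\end{equation}
For $\hat b=0$, Theorem \ref{zeros} shows that $\Psi\neq0$ on the compact set where $|t|\leq R'$, $\sum_j\omega_j=0$ and $|\hat\omega|\leq1$. Hence there is a $\kappa>0$ such that $|\Psi|$ is bounded below on this set, uniformly for $\max_j|b_j|\leq\kappa$. There $\ln\Psi=\int_0^t\Psi'/\Psi$ is holomorphic in $t$, and $\Psi\ln\Psi$ is uniformly bounded.

Define
\[
U=\Big(\sum_j(\vY\cdot\vV_j)^2\Big)^{1/2},\qquad Q=\frac12\Big(|\vY|^2+\sum_j|\vV_j|^2\Big).
\]
Then $U\leq Q$, and $Q$ has the Gamma distribution with shape $nq/2\geq1$. Take any $U_*\geq\max(U,\sqrt{Q/\kappa})$. With $\omega_j=\vY\cdot\vV_j/U_*$ and $b_j=|\vV_j|^2/(2U_*^2)$ we have $\Lambda(\varepsilon)=\Psi(\varepsilon U_*)$. So $\Phi(\varepsilon)=\sum_p\Phi_p\varepsilon^p$ is holomorphic for $|\varepsilon|\leq R'/U_*$, and
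\begin{equation}\label{cauchy}
|\Phi_p|\leq C\,(U_*/R')^p .
\end{equation}

Now take $U_*=Q+1/\kappa$, $\varepsilon=\sqrt\mu$ and $u=\varepsilon U_*/R'$. We claim that
\begin{equation}\label{pointrem}
\Big|\Phi(\varepsilon)-\sum_{p<\nu}\Phi_p\varepsilon^p\Big|\leq C'\nu\,u^\nu e^{2\varepsilon U_*}.
\end{equation}
If $u\leq1-1/\nu$, this follows by summing \eqref{cauchy} over $p\geq\nu$. Otherwise $u^\nu\geq1/4$, so $u^p\leq4u^\nu$ for $0\leq p\leq\nu$, which bounds the polynomial. In addition $0<\Lambda\leq e^{\varepsilon U}$ gives $|\Phi|\leq e^{2\varepsilon U}\leq4u^\nu e^{2\varepsilon U_*}$. This proves \eqref{pointrem}.

The density of $U_*$ at $y>0$ is at most a constant times $y^{nq/2-1}e^{-y}$. For $\varepsilon\leq1/4$, the expectation of the right side of \eqref{pointrem} is therefore bounded by the right side of \eqref{gevreyeq}. For odd $p$ the symmetry $\vY\to-\vY$ gives $\EE\Phi_p=0$.

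By Lemma \ref{rep}, we have obtained an asymptotic expansion of $I$ in powers of $\mu$ with the required remainder. Such an expansion is unique, so its coefficients are those of Theorem \ref{allorders}. \qed

\section{Proof of Theorem \ref{large}}\label{largeapp}
We combine contour integration near a singularity with Laplace's method; see \cite{FS} for both techniques. We keep the notation of Appendix \ref{gevreyapp} and write $R=R_q$ and $\nu=2k$. A quantity is called \emph{negligible} if it is $\mathcal O(R_1^{-\nu})$ for some $R_1>R$.

\paragraph{Step 1: polar variables.} By rotation invariance we may take $\vY=(r,0,\dots,0)$ with $r^2\sim\chi_n^2$. The first coordinates of the $\vV_j$ form a standard Gaussian vector in the hyperplane of sum zero. Write this vector as $\varrho\,\hat\omega$, with $\varrho^2\sim\chi_m^2$ and $\hat\omega$ uniform on $\mathbb S$. Let $T_j$ be the sum of squares of the other coordinates of $\vV_j$. Then $r,\varrho,\hat\omega,\hat T$ are independent, $U=r\varrho$, and
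\[
\Phi_\nu=U^\nu c_\nu,\qquad c_\nu=[t^\nu]\,(\Psi\ln\Psi)(t;\hat\omega,\hat b),\qquad b_j=\frac{\omega_j^2}{2r^2}+\frac{T_j}{2r^2\varrho^2}.
\]
By the duplication formula for the Gamma function,
\begin{equation}\label{EU}
\EE U^\nu=4^k\Big(\frac n2\Big)_k\Big(\frac m2\Big)_k\sim\frac{(n/2)_k}{k!}\,(2k)!\,\frac{\sqrt\pi\,k^{(m-1)/2}}{\Gamma(m/2)}.
\end{equation}
Let $\tilde\EE$ denote expectation under the law with density $U^\nu/\EE U^\nu$. Under this law $r^2\sim\chi^2_{n+\nu}$ and $\varrho^2\sim\chi^2_{m+\nu}$. Independence and the laws of $\hat\omega$ and $\hat T$ are unchanged. Lemma \ref{gevrey} gives
\begin{equation}\label{tilt}
a_k=-\EE U^\nu\cdot\tilde\EE c_\nu .
\end{equation}

Let $\cG$ be the event that $r^2\geq\nu/2$, $\varrho^2\geq\nu/2$ and $\max_jT_j\leq\nu$. By Chernoff's bound, its complement has probability $\mathcal O(e^{-c\nu})$ under the new law, for some $c>0$. Choose $R'<R$ with $R'e^c>R$, and apply \eqref{cauchy} with $U_*=\max(U,\sqrt{Q/\kappa})$. We obtain
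\[
\tilde\EE\big[|c_\nu|;\,\cG^c\big]\leq\frac C{(R')^\nu}\Big(e^{-c\nu}+\frac{\kappa^{-k}(nq/2)_k}{\EE U^\nu}\Big),
\]
which is negligible by \eqref{EU}. On $\cG$ we have $0\leq b_j\leq3/\nu$. Moreover, under the new law,
\begin{equation}\label{blimit}
\sup_{\hat\omega\in\mathbb S}\big|\nu b_j-\tfrac12\omega_j^2\big|\to0\quad\text{in probability}.
\end{equation}

\paragraph{Step 2: localization.} Remove from $\mathbb S$ small open caps of equal radius around the points $\pm\hat\omega^{(l)}$. There are $2q$ caps if $q\geq3$, and $2$ caps if $q=2$. Outside the caps, Theorem \ref{zeros} and compactness give a disc of radius larger than $R$ on which $\Psi\neq0$ for all small $\hat b$. By Cauchy's estimate this region makes a negligible contribution.

All caps contribute equally. This follows from permutation symmetry and from $\Psi(t;-\hat\omega,\hat b)=\Psi(-t;\hat\omega,\hat b)$, as $\nu$ is even. On the cap around $\hat\omega^{(1)}$ write
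\[
\hat\omega=\sqrt{1-|\hat\delta|^2}\;\hat\omega^{(1)}+\hat\delta,\qquad \delta_1=0,\qquad \sum_j\delta_j=0 .
\]
Here $\hat\delta$ ranges over a small ball of dimension $m-1$, which is a single point if $q=2$. The uniform law on $\mathbb S$ has density $\frac{\Gamma(m/2)}{2\pi^{m/2}}(1-|\hat\delta|^2)^{-1/2}$ in this coordinate.

\paragraph{Step 3: the coefficient on a cap.} Fix $R_1$ slightly larger than $R$. For small $\hat\delta$ and $\hat b$, Rouch\'e's theorem shows that $\Psi$ has exactly two zeros in $|t|\leq R_1$. They are a simple zero $t_0$ near $\zeta$ and its conjugate. The function $\ln\Psi-\ln(1-t/t_0)-\ln(1-t/\bar t_0)$ is holomorphic and uniformly bounded on this disc.

Push the Cauchy contour for $c_\nu$ out to $|t|=R_1$, passing along both sides of radial cuts from $t_0$ and $\bar t_0$. The circle contributes $\mathcal O(R_1^{-\nu})$. The cut from $t_0$ contributes
\[
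-\int_{t_0}^{R_1t_0/|t_0|}\Psi(t)\,t^{-\nu-1}\rd t=-\frac{t_0^{-\nu}}{\nu^2}\Big(t_0\Psi'(t_0)+\mathcal O(1/\nu)\Big).
\]
Here we used $\Psi(t)=\Psi'(t_0)(t-t_0)+\mathcal O(|t-t_0|^2)$ and $\int_1^\infty(y-1)y^{-\nu-1}\rd y=1/(\nu(\nu-1))$. Thus, uniformly in $\hat\delta$ and $\hat b$,
\begin{equation}\label{cnu}
c_\nu=-\frac2{\nu^2}\re\Big[t_0^{-\nu}\big(t_0\Psi'(t_0)+\mathcal O(1/\nu)\big)\Big]+\mathcal O(R_1^{-\nu}).
\end{equation}
At $\hat\delta=\hat b=0$ we have $\zeta\omega_1=mz/q$ and $\zeta\omega_j=-z/q$ for $j\geq2$. Since $e^z=-m$,
\begin{equation}\label{amp}
\zeta\Psi'(\zeta)=-\frac mq\,z\,e^{-z/q}.
\end{equation}

\paragraph{Step 4: the position of the zero.} The zero $t_0$ depends analytically on $(\hat\delta,\hat b)$ and solves
\[
\frac{zt}\zeta\sqrt{1-|\hat\delta|^2}-t^2b_1=z+\ln\Big(\frac1m\sum_{j\geq2}e^{t\delta_j-t^2b_j}\Big).
\]
Put $b_*=\frac1m\sum_{j\geq2}b_j$. Because $\sum_j\delta_j=0$, the logarithm equals
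\[
\frac{t^2|\hat\delta|^2}{2m}-t^2b_*+\mathcal O\big(|\hat\delta|^3+|\hat\delta||\hat b|+|\hat b|^2\big).
\]
Hence $t_0-\zeta=\mathcal O(|\hat\delta|^2+|\hat b|)$. Substituting this back and using $\zeta^2=mz^2/q$ gives
\begin{equation}\label{tzero}
\ln\frac{t_0}\zeta=\frac12\Big(1+\frac zq\Big)|\hat\delta|^2+\frac{mz}q(b_1-b_*)+\mathcal O\big(|\hat\delta|^3+|\hat\delta||\hat b|+|\hat b|^2\big).
\end{equation}

\paragraph{Step 5: integration.} Substitute $\hat\delta=\hat y/\sqrt k$. We have $\re(1+z/q)\geq1$, and $0\leq\nu b_j\leq3$ on $\cG$. If the cap is small enough, \eqref{tzero} therefore gives $|\zeta/t_0|^\nu\leq Ce^{-|\hat y|^2/2}$ on $\cG$.

For fixed $\hat y$, \eqref{blimit} shows that $\nu(b_1-b_*)\to\frac{m^2-1}{2qm}=\frac{q-2}{2m}$ in probability. By \eqref{amp} and \eqref{tzero}, and since $e^{-z/2}=-\ri/\sqrt m$,
\[
-t_0\Psi'(t_0)\Big(\frac\zeta{t_0}\Big)^\nu\longrightarrow\frac mq\,z\,e^{-z/q-(q-2)z/(2q)}\,e^{-(1+z/q)|\hat y|^2}=-\ri\,\frac{\sqrt m}q\,z\,e^{-(1+z/q)|\hat y|^2}
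\]
in probability. The Gaussian integral is $\int e^{-(1+z/q)|\hat y|^2}\rd\hat y=\pi^{(m-1)/2}(1+z/q)^{1-q/2}$. By \eqref{cnu} and dominated convergence, one cap contributes to $\tilde\EE c_\nu$ the amount
\[
\frac{\Gamma(m/2)}{\sqrt\pi\,k^{(m-1)/2}}\;\frac{\sqrt m}{q\,\nu^2R^\nu}\Big(\im\big[z(1+z/q)^{1-q/2}e^{-\ri\nu\vartheta_q}\big]+o(1)\Big).
\]
Multiply by the number of caps and insert the result in \eqref{tilt}. With \eqref{EU} and $(2k)!/\nu^2\sim(2k-2)!$, this gives \eqref{largeeq}. \qed

\end{document}
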